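\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mg}{m_{\rm g}}
\newcommand{\Vg}{V_{\rm g}}
\newcommand{\mpr}{m_{\rm p}}
\newcommand{\Vp}{V_{\rm p}}
\newcommand{\vg}{v_{\rm g}}
\newcommand{\wg}{w_{\rm g}}
\newcommand{\elg}{\ell_{\rm g}}
\newcommand{\hg}{h_{\rm g}}
\newcommand{\vo}{v_{\rm o}}
\newcommand{\wo}{w_{\rm o}}
\newcommand{\elo}{\ell_{\rm o}}
\newcommand{\ho}{h_{\rm o}}
\newcommand{\Cgo}{C_{\rm go}}

\title{Sharp Robustness Against Arbitrary Outliers\\ For Gradient Conjugate Priors}
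\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient conjugate prior (GCP) network fits Student's t-distribution with free degrees of freedom and converts the fit into estimates of a Gaussian ground truth. For a proportion $\ep$ of outliers moving along a one-parameter family, Gurevich and Stuke recovered the mean with exponentially small error. They recovered the variance with error $O(\ep)$, or $O(\ep^2)$ if $\ep$ is known. For a larger class of outliers, we recover both parameters with exponentially small error, without knowing $\ep$. We then drop all assumptions on the outliers and find the exact asymptotics of the worst-case errors of the GCP mean and variance, as functions of $\ep$ and the fitted degrees of freedom. When the latter stay away from zero, the largest normalized errors are asymptotic to $C_m\ep^{5/6}$ and $C_V\ep^{2/3}$, with explicit constants. In the same range we prove, uniformly over the outliers, that the learning dynamics has at most one equilibrium, and we give a kurtosis criterion for its existence.
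\end{abstract}

\section{Introduction}

A regression network that predicts a variance along with a mean can be badly misled by a few wrong labels. The usual description of such labels is Huber's model~\cite{Huber}. At a given input, which we suppress in the notation, the label $y$ has the distribution
\begin{equation}\label{eqModel}
P=(1-\ep)\,\cN(\mg,\Vg)+\ep Q .
\end{equation}
The task is to find the ground truth mean $\mg$ and variance $\Vg$ without knowing the outliers distribution $Q$.

Gurevich and Stuke~\cite{GS18,GS19} proposed to use GCP networks for this task. Training yields three numbers $m,\alpha,\sigma$, where $2\alpha$ is the number of degrees of freedom of the fitted t-distribution. From them one computes a \emph{prognostic} mean $\mpr$ and variance $\Vp$, see Sec.~\ref{secGCP}. The main result of~\cite{GS19} (Theorems~4.1 and~4.2 there) is
\begin{equation}\label{eqOld}
\mg=\mpr+O(e^{-c/\ep}),\qquad \Vg=(1-b(\alpha)\ep)\Vp+O(\ep^2).
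\end{equation}
It is proved with the output $(m,\alpha,\sigma)$ held fixed as $\ep\to0$. The distribution $Q$ runs through a fixed location--scale family in which only one of the two parameters may grow, and the second formula also assumes $m=\mg$.

We improve on this result in three ways.
{\bf 1.} We replace the errors $O(\ep)$ and $O(\ep^2)$ for the variance by an exponentially small error, even when $\ep$ is unknown. The output and the location, scale and shape of the outliers may all vary with $\ep$ (Theorem~\ref{thExp}).
{\bf 2.} For \emph{arbitrary} $Q$, we determine the worst-case errors of $\mpr$ and $\Vp$ up to a factor $1+o(1)$, uniformly for $\alpha\gg\ep$, and show that they are infinite for $\alpha\le\ep/4$ (Theorem~\ref{thBias}). Maximizing over $\alpha$ bounded away from zero gives the sharp rates $\ep^{5/6}$ and $\ep^{2/3}$ (Theorem~\ref{thRates}).
{\bf 3.} We extend the existence and uniqueness of the equilibrium~\cite[Theorem~3.1]{GS19} from a fixed smooth density with six moments to a statement that is uniform in $Q$ and needs only a logarithmic moment (Theorem~\ref{thBif}).

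Like the theorems of~\cite{GS19}, ours concern equilibria of the population dynamics at a fixed input.

\subsection{Main idea}

The equilibrium equations see the outliers only through the means of three functions of the rescaled residual $u$:
\begin{equation}\label{eqvwl}
v=\frac{u}{1+u^2},\qquad w=\frac{u^2}{1+u^2},\qquad \ell=\ln(1+u^2),\qquad\text{where } u=\frac{y-m}{\sqrt{2\sigma}}.
\end{equation}
Up to boundary points, the possible triples of means $(\vo,\wo,\elo)$ are described by
\[
\vo^2\le \wo(1-\wo),\qquad \elo\ge-\ln(1-\wo).
\]
The worst case over $Q$ is therefore a three-dimensional problem. Two of the equations express the errors through $\vo$ and $\wo$, and the third prescribes $\elo$.

For moderate $\alpha$, the prescribed value of $\elo$ is of order $1/\ep$. Outliers of a regular shape must then be exponentially far away, and their effect on the variance can be removed almost exactly. For large $\alpha$, the errors can be as large as $\ep\sqrt\alpha$ and $\ep\alpha$ in order of magnitude. The third equation permits this only while $\ep\alpha^3$ is bounded. The worst case is thus $\alpha\asymp\ep^{-1/3}$, which explains the exponents $5/6$ and $2/3$.

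\subsection{Related work}

Student's t-distribution is a classical tool for robust modeling~\cite{Lange}. The same marginal likelihood as in the GCP method underlies deep evidential regression~\cite{Amini}. For \emph{fixed} degrees of freedom, uniqueness and smoothness of the fit are well understood~\cite{KT,DSW}. In that setting, Gagnon and Hayashi~\cite{GH} study the Gaussian consistency equation~\eqref{eqA} below and describe the trace that infinitely remote outliers leave on the scale. Our estimate $\widetilde V$ removes this trace. Our estimate $\widehat V$ uses the classical idea of a redescending estimating equation~\cite{Hampel}. Common robust scale estimates remain biased under remote outliers~\cite{KN}.

Less is known when the degrees of freedom are \emph{fitted}. Lucas~\cite{Lucas} showed that the influence function is then unbounded. The likelihood can degenerate for small degrees of freedom~\cite{FS}, and its maximizer can escape to the Gaussian limit~\cite{Fonseca,Hasannasab}. The role of kurtosis in the local expansion at that limit is known, see~\cite{Hjort} and~\cite{GS19}. Ng et al.~\cite{Ng} compare ways of fitting the degrees of freedom under contamination by simulation.

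The closest work remains~\cite{GS19}. We take from it the constants $b$ and $b_0$, the elimination of $\alpha$ from the equilibrium equations, and the observation that a finite $\alpha$ forces regular outliers to be exponentially remote. We know of no later improvement of~\eqref{eqOld}, and of no earlier computation of the worst-case errors for fitted degrees of freedom.

\section{The GCP approach}\label{secGCP}

\subsection{Dynamical system}

Throughout, $\E$ is the expectation under $P$ when applied to functions of $y$, $Z$ is a standard Gaussian variable, $\Psi$ is the digamma function, and
\[
n:=2\alpha+1 .
\]
In the notation~\eqref{eqvwl}, the learning dynamics of~\cite[Sec.~2.2]{GS19} reads
\[
\dot m=\frac{n\,\E v}{\sqrt{2\sigma}},\qquad \dot\sigma=\chi\,(n\,\E w-1),\qquad \dot\alpha=\Psi(\alpha+\tfrac12)-\Psi(\alpha)-\E\ell,
\]
where $\chi>0$ depends on the parameters of the prior. It decreases the energy
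\[
\cE=(\alpha+\tfrac12)\E\ell+\tfrac12\ln\sigma+\ln\Gamma(\alpha)-\ln\Gamma(\alpha+\tfrac12),
\]
which is the expected negative log-likelihood up to a constant. An \emph{equilibrium} is a triple $(m,\alpha,\sigma)$ with $\alpha,\sigma>0$ and
\begin{equation}\label{eqEq}
\E v=0,\qquad \E w=\frac1n,\qquad \E\ell=\Psi(\alpha+\tfrac12)-\Psi(\alpha).
\end{equation}
The system is defined if and only if
\[
L(Q):=\E_Q\ln\bigl(1+(y-\mg)^2/\Vg\bigr)<\infty .
\]
This is our only standing assumption on $Q$.

\subsection{Correction of the variance}

Define $s_\alpha>0$ and $A=A(\alpha)$ by
\begin{equation}\label{eqA}
\E\frac{Z^2}{s_\alpha+Z^2}=\frac1n,\qquad s_\alpha=2(\alpha-A(\alpha)).
\end{equation}
The prognostic mean and variance are $\mpr:=m$ and $\Vp:=2\sigma/s_\alpha$. We use the following facts.

\begin{lemma}[{\cite[Lemma~3.1]{GS18}}]\label{lA}
The function $A$ is increasing and satisfies
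\[
\frac{2\alpha}{2\alpha+3}<A<\min(\alpha,1),\qquad A'=1-\frac{2(\alpha-A)}{nA}.
\]
Moreover, $\alpha-A\sim4\alpha^2/\pi$ as $\alpha\to0$.
\end{lemma}

We also set
\begin{gather*}
b(\alpha):=\frac{2\alpha}{A(\alpha)},\qquad
b_0(\alpha):=\Psi(\alpha+\tfrac12)-\Psi(\alpha)-\E\ln\Bigl(1+\frac{Z^2}{s_\alpha}\Bigr),\\
h(t):=-\ln(1-t)-t,\qquad \varphi(u):=h(w(u))=\ell(u)-w(u).
\end{gather*}
By~\eqref{eqClean} below, $b$ coincides with the coefficient in~\eqref{eqOld}. Lemma~\ref{lClean} shows that $b_0>0$ and that $b$ is strictly increasing.

\section{Bifurcation under arbitrary outliers}\label{secBif}

Without outliers there is no equilibrium~\cite{GS18}. The next theorem tells when outliers create one. Let $k_4$ be the fourth cumulant of $P$, with $k_4:=+\infty$ if the fourth moment is infinite. If it is finite, then $k_4=\ep\Cgo+O(\ep^2)$ for fixed $Q$, where
\[
\Cgo:=\E_Q\bigl[(y-\mg)^4-6\Vg(y-\mg)^2+3\Vg^2\bigr]
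\]
is the constant of~\cite[Condition~3.1]{GS19}.

\begin{theorem}\label{thBif}
For every $a>0$ there is $\ep_0>0$, depending only on $a$, such that the following hold for all $\ep\in(0,\ep_0]$ and all $Q$.
\begin{enumerate}
\item There is at most one equilibrium with $\alpha\ge a$. If it exists, it is a nondegenerate local minimum of $\cE$.
\item If $k_4\le0$, it does not exist. If $k_4>0$ and $\ep L(Q)\le\ep_0$, it exists.
\item If $\ep L(Q)\le1$ and $Q$ has a density bounded by $1/(2\ep\sqrt{\Vg})$, then every equilibrium satisfies $\alpha\ge a_0$, where $a_0>0$ is an absolute constant.
\item Fix $Q$ and let $\ep\to0$. If $Q$ has four moments and $\Cgo>0$, the equilibrium of item~1 satisfies $\alpha\sim\sigma/\Vg\sim3\Vg^2/(\Cgo\ep)$. If the fourth moment is infinite, it satisfies $\alpha\sim\sigma/\Vg\sim t_\ep/2$, where $t_\ep$ is the unique root of
\begin{equation}\label{eqHeavy}
\ep t^3\,\E_Q\varphi\bigl((y-\mg)/\sqrt{t\Vg}\bigr)=3 .
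\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apBif}. Taking $a=a_0$ gives uniqueness among \emph{all} equilibria for every bounded density and small $\ep$.

\section{Prognostic mean and variance}\label{secMain}

\subsection{Outliers of regular shape}

\begin{condition}\label{condShape}
$Q$ is the law of $c_1+c_2X$, where $c_1\in\mathbb R$, $c_2\ge0$, the density of $X$ is at most $M/(1+|x|)$, and $\E\ln(1+X^2)\le M$.
\end{condition}

Only $M$ is fixed here. The numbers $c_1,c_2$ and the law of $X$ may depend on $\ep$ in any way. The condition covers the location--scale families of~\cite{GS19} under the regularity assumed there (Appendix~B of that paper). It also covers point masses and all t-distributions.

We introduce two new estimates of the variance:
\begin{equation}\label{eqNewV}
\widetilde V:=\frac{2\sigma}{s_{\tilde\alpha}},\quad \tilde\alpha:=\frac{\alpha}{1-n\ep};
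\qquad\qquad
\widehat V:=\frac{2\sigma}{s_{\hat\alpha}},\quad b(\hat\alpha)=\frac{\E[1-w]}{\E[w(1-w)]}.
\end{equation}
The first uses the output and $\ep$. The second does not use $\ep$. Since $\E[1-w]=2\alpha/n$, it needs only the output and the mean of one bounded function of the residual.

\begin{theorem}\label{thExp}
For all $a,M>0$ there are $C,\ep_0>0$ with the following property. Let $0<\ep\le\ep_0$ and let Condition~\ref{condShape} hold. Then, at every equilibrium with $a\le\alpha\le\ep^{-1/3}$, the estimates~\eqref{eqNewV} are well defined and
\[
\frac{|\mpr-\mg|}{\sqrt{\Vg}}\le Ce^{-b_0(\alpha)/(2\ep)},\qquad
\Bigl|\frac{\widetilde V}{\Vg}-1\Bigr|+\Bigl|\frac{\widehat V}{\Vg}-1\Bigr|\le C\alpha\ep\, e^{-b_0(\alpha)/(2\ep)} .
\]
The exponent is optimal: for each fixed $\alpha$ and all small $\ep$, there are Gaussian outliers for which the normalized errors of $\mpr$ and $\widetilde V$ are both of exact order $\ep e^{-b_0(\alpha)/(2\ep)}$.
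\end{theorem}

The proof is in Appendix~\ref{apExp}. For fixed $\alpha$, formula~\eqref{eqClean} gives $\widetilde V=(1-b\ep+O(\ep^2))\Vp$, so the theorem contains both statements in~\eqref{eqOld}. For the mean, the argument of~\cite{GS19} yields any $c<b_0/2$ under the assumptions made there.

\subsection{Arbitrary outliers}

We now ask what the output guarantees when nothing is known about $Q$. Set
\[
B_m(\alpha,\ep):=\sup\frac{|\mpr-\mg|}{\sqrt{\Vg}},\qquad B_V(\alpha,\ep):=\sup\Bigl|\frac{\Vp}{\Vg}-1\Bigr|,
\]
where the suprema are over all $\mg,\Vg,Q$ and all equilibria with the given $\alpha$. Let $\omega=\omega(\alpha,\ep)$ be the largest $t\in[0,1)$ such that
\begin{equation}\label{eqOmega}
h(t)-\frac{3t}{n}+\frac{3}{2n^2}\le\frac{3}{\ep n^3}.
\end{equation}
It exists for $\ep\le1/2$, because $t=0$ satisfies~\eqref{eqOmega} if $n\le4$, and $t=2/n$ does if $n\ge4$.

\begin{theorem}\label{thBias}
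\begin{enumerate}
\item As $\ep\to0$ and $\alpha/\ep\to\infty$, with no other restriction on $\alpha$,
\begin{equation}\label{eqBias}
B_m\sim\frac{\ep n}{\sqrt{s_\alpha}}\,\max_{0\le t\le\omega}\sqrt{t(1-t)},\qquad
B_V\sim\frac{\ep}{A(\alpha)}\max(1,\,n\omega-1).
\end{equation}
\item If $\ep$ is small enough and $\alpha\le\ep/4$, then $B_m=B_V=\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apBias}. The bounds~\eqref{eqBias} can be evaluated after training, once $\alpha$ is known. The next theorem gives their largest values. Define
\[
C_m:=\max_{0<t<1}\sqrt{t(1-t)}\Bigl(\frac3{h(t)}\Bigr)^{1/6}\approx0.900,\qquad
C_V:=\max_{0<t<1}t\Bigl(\frac3{h(t)}\Bigr)^{1/3}\approx1.27 .
\]

\begin{theorem}\label{thRates}
For every $a>0$, as $\ep\to0$,
\[
\sup_{\alpha\ge a}B_m(\alpha,\ep)\sim C_m\,\ep^{5/6},\qquad \sup_{\alpha\ge a}B_V(\alpha,\ep)\sim C_V\,\ep^{2/3}.
\]
Each supremum is asymptotically attained at the unique equilibrium for $Q=\cN(\mg+c\,\ep^{-1/6}\sqrt{\Vg},\Vg)$, with a suitable constant $c>0$.
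\end{theorem}

The proof is in Appendix~\ref{apRates}.

\begin{remark}
No function of $(m,\alpha,\sigma,\ep)$ estimates $\mg$ with a worst-case normalized error below $B_m(\alpha,\ep)$. Indeed, reflecting $P$ about $m$ preserves~\eqref{eqEq} and $\Vg$, and replaces $\mg$ by $2m-\mg$. Hence no further correction of the output can attain the uniform order $\ep$ of the median~\cite{Huber}.
\end{remark}

\section{Examples}

\textbf{Worst-case errors.} Inequality~\eqref{eqOmega} gives $\omega\to1$ if $\ep\alpha^3\to0$. It gives $n\omega\sim\zeta:=3+\sqrt{6+3/(\alpha\ep)}$ if $\ep\alpha^3\to\infty$. Theorem~\ref{thBias} thus has the following special cases.
\begin{center}
\begin{tabular}{lcc}
\toprule
Fitted $\alpha$ & Leading term of $B_m$ & Leading term of $B_V$\\
\midrule
$\alpha\le\ep/4$ & $\infty$ & $\infty$\\
$\ep\ll\alpha\ll\ep^{-1/3}$ & $\ep n/(2\sqrt{s_\alpha})$ & $\ep\max(1,2\alpha)/A(\alpha)$\\
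$\alpha\gg\ep^{-1/3}$ & $\ep\sqrt\zeta$ & $\ep(\zeta-1)$\\
\bottomrule
\end{tabular}
\end{center}
For fixed $\alpha$ we have $B_m\asymp\ep$, so exponential accuracy is impossible without some assumption on the shape of $Q$. The first-order error $b\ep$ of~\cite{GS19} is the worst case over all $Q$ if $\alpha\ge1/2$, and it underestimates the worst case if $\alpha<1/2$.

\textbf{Heavy tails.} Let $\mg=0$, $\Vg=1$, and $Q(|y|>x)\sim cx^{-p}$ with $0<p<4$. Since $\varphi'(u)=2u^3/(1+u^2)^2$, dominated convergence gives
\[
\E_Q\varphi(y/\sqrt t)=\int_0^\infty\varphi'(u)\,Q(|y|>u\sqrt t)\,du\sim c\,\Gamma(2-\tfrac p2)\Gamma(\tfrac p2)\,t^{-p/2}\quad(t\to\infty).
\]
By~\eqref{eqHeavy}, $\alpha\asymp\ep^{-2/(6-p)}$. For standard Cauchy outliers, $2\alpha\sim(3/\ep)^{2/5}$.

\section{Conclusion}

If the outliers have a regular shape and the fitted $\alpha$ is moderate, a GCP equilibrium yields both ground truth parameters with exponential accuracy. For arbitrary outliers, the exact leading-order guarantee is~\eqref{eqBias}. With $\alpha$ bounded away from zero, the largest errors are caused by outliers at a distance of order $\ep^{-1/6}$ standard deviations. We have not treated sampling error, the approximation error of the network, or global convergence of the trajectories.

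\appendix

\section{Auxiliary estimates}\label{apAux}

By affine equivariance we take $\mg=0$ and $\Vg=1$, unless stated otherwise. We write
\[
s=2\sigma,\qquad r=\sqrt s,\qquad \kappa=1/n,\qquad \ep'=\ep/(1-\ep),
\]
so that $u=(y-m)/r$ and $\Vp=s/s_\alpha$. The subscripts g and o denote means under $\cN(0,1)$ and $Q$. The subscript $0$ denotes the Gaussian mean with $m=0$, as a function of $s$. Thus $w_0(s_\alpha)=\kappa$. We put
\[
\xi=n\wo,\qquad \hg=\elg-\wg,\qquad \ho=\elo-\wo .
\]
Constants $c,C$ and implied constants do not depend on $Q,\ep,\alpha$ unless these are declared fixed. They may depend on the parameters $a,K,M$.

Since $v^2=w(1-w)$ and $h$ is convex, Jensen's inequality gives
\begin{equation}\label{eqJensen}
\vo^2\le\wo(1-\wo),\qquad \ho\ge h(\wo)\ge\wo^2/2 .
\end{equation}
Since $0\le u\varphi'(u)=2w^2\le4\varphi(u)$, we also have, for $u,\lambda\ne0$,
\begin{equation}\label{eqScale}
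\varphi(\lambda u)/\varphi(u)\ \text{ lies between $1$ and }\lambda^4 .
\end{equation}
Gauss's integral for the digamma function gives
\[
\Lambda(\kappa):=\Psi(\alpha+\tfrac12)-\Psi(\alpha)=\int_0^\infty e^{-x/\kappa}\frac{2e^x}{1+e^{-x}}\,dx .
\]
Hence $\Lambda\le1/\alpha$, and $\Lambda\sim1/\alpha$ as $\alpha\to0$. By Watson's lemma, as $\kappa\to0$,
\begin{equation}\label{eqLambda}
\Lambda=\kappa+\tfrac32\kappa^2+2\kappa^3+O(\kappa^4),\qquad \Lambda'=1+3\kappa+6\kappa^2+O(\kappa^3).
\end{equation}
Equations~\eqref{eqEq} become
\begin{gather}
\vg=-\ep'\vo,\qquad \wg=\kappa-\ep'(\wo-\kappa),\label{eqE12}\\
(1-\ep)\elg+\ep\elo=\Lambda(\kappa).\label{eqE3}
\end{gather}

\subsection{Gaussian integrals}

\begin{lemma}\label{lClean}
For $w=w(Z/\sqrt{s_\alpha})$,
\begin{equation}\label{eqClean}
\E[w(1-w)]=A\kappa,\qquad \frac{d\ln s_\alpha}{d\ln\alpha}=\frac{1-\kappa}{A}=\frac bn\in(1,3).
\end{equation}
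The derivative $d\ln b/d\ln\alpha$ lies in $(0,1]$ and is bounded away from zero on each $[a,\infty)$, $a>0$. The function $G_0(s):=\ell_0(s)-\Lambda(w_0(s))$ satisfies $G_0'>0$ and $G_0<0$. In particular, $b_0(\alpha)=-G_0(s_\alpha)>0$.
\end{lemma}

\begin{proof}
The derivative of $s_\alpha$ follows from Lemma~\ref{lA}. Differentiating $w_0(s_\alpha)=\kappa$ and using $sw_0'=-\E[w(1-w)]$ gives the first identity. Thus $\kappa(1-\kappa-A)=\Var w>0$. Together with $A>2\alpha/(2\alpha+3)$, this gives the range $(1,3)$. Next,
\[
\frac{d\ln b}{d\ln\alpha}=1-\frac{\alpha A'}{A}=\frac{n(\alpha-A)}{A^2}\Var w .
\]
This expression is continuous, positive and at most $1$. It tends to $1$ as $\alpha\to\infty$, because $\Var w\sim2/n^2$.

At $s=s_\alpha$ we have $sG_0'=\kappa(A\Lambda'(\kappa)-1)$. To see that this is positive, we use the positivity of the Fisher information of the t-distribution (cf.~\cite{Fonseca}) in the following form. For $W\sim{\rm Beta}(\frac12,\alpha)$,
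\[
\Var\ln(1-W)=\Psi'(\alpha)-\Psi'(\alpha+\tfrac12)=2\kappa^2\Lambda',\qquad
\Var W=\frac{4\alpha\kappa^2}{2\alpha+3},
\]
and the covariance of $W$ and $\ln(1-W)$ is $\partial_\alpha\E W=-2\kappa^2$. The Cauchy--Schwarz inequality gives $\Lambda'\ge(2\alpha+3)/(2\alpha)>1/A$. So $G_0'>0$, and $G_0<0$ because $G_0(\infty)=0$.
\end{proof}

\begin{lemma}\label{lShift}
For all $m\in\mathbb R$ and $s>0$, with $\mu=|m|/\sqrt{1+s}$,
\[
1-\wg=(1-w_0)(1+O(\mu^2)),\qquad \vg=-rmw_0(1+O(\mu^2)),\qquad \mu\le\frac{C|\vg|}{1-\wg}.
\]
\end{lemma}

\begin{proof}
Use $(s+z^2)^{-1}=\frac12\int_0^\infty e^{-\tau(s+z^2)/2}d\tau$ and integrate over the Gaussian variable. We get
\begin{equation}\label{eqI}
1-\wg=sI_1(m),\qquad \vg=-rmI_3(m),\qquad w_0=I_3(0),
\end{equation}
where
\[
I_j(m)=\frac12\int_0^\infty e^{-s\tau/2}(1+\tau)^{-j/2}\exp\Bigl(-\frac{m^2\tau}{2(1+\tau)}\Bigr)d\tau .
\]
Under the probability density proportional to $e^{-s\tau/2}(1+\tau)^{-j/2}$, the mean of $\tau/(1+\tau)$ is at most $\min(1,2/s)$. Hence $I_j(m)=I_j(0)(1+O(\mu^2))$, which proves the first two claims.

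The last factor in $I_j$ and the function $1/(1+\tau)$ are both nonincreasing in $\tau$. By Chebyshev's association inequality, $I_3(m)/I_1(m)\ge I_3(0)/I_1(0)$. Therefore
\[
\frac{|\vg|}{1-\wg}\ge|m|\,\frac{rw_0}{1-w_0}.
\]
The last fraction is positive and continuous. It tends to $\sqrt{2/\pi}$ as $s\to0$ and is asymptotic to $1/r$ as $s\to\infty$. So it is at least $c/\sqrt{1+s}$.
\end{proof}

\subsection{The first two equations}

In the next two lemmas $\vo,\wo,\elo$ are real numbers, which need not come from a distribution.

\begin{lemma}\label{lLin}
Fix $K>0$ and let $\theta:=\ep/\alpha+\sqrt\ep$ be small enough. Suppose that $\vo^2\le\wo(1-\wo)$ and $\xi\le K\ep^{-1/2}$. Then~\eqref{eqE12} has a solution $(m,s)$, and every solution satisfies
\begin{equation}\label{eqLin}
m=\frac{\ep n\vo}{\sqrt{s_\alpha}}(1+O(\theta)),\qquad
\frac{s}{s_\alpha}-1=\frac{\ep(\xi-1)}{A}(1+O(\theta))+O(\ep\theta).
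\end{equation}
Both quantities are $O(\theta)$.

The hypotheses on $\vo,\wo$ hold with an absolute $K$ whenever these numbers come from a distribution $Q$ with $\E w=\kappa$ and $\E\ell\le\Lambda(\kappa)+\kappa^2$. In particular, they hold at every equilibrium.
\end{lemma}

\begin{proof}
1. Put $\delta=\ep'(\xi-1)/(1-\kappa)$. Then $\delta=O(\theta)$: for $\alpha\le1$ use $\xi\le3$, and for $\alpha\ge1$ use $\xi\le K\ep^{-1/2}$. The values prescribed by~\eqref{eqE12} satisfy $\wg=\kappa-\kappa(1-\kappa)\delta$, so $\wg\asymp\kappa$ and $1-\wg\asymp1-\kappa$. Since $\wo(1-\wo)\le\kappa(1-\kappa)+|\wo-\kappa|$ and $\ep/(1-\kappa)\le\theta$, they also satisfy
\begin{equation}\label{eqvSmall}
\frac{\vg^2}{(1-\wg)^2}\le C\kappa\theta(\ep+|\delta|).
\end{equation}
In particular, $\vg^2<\wg(1-\wg)$.

2. To find a solution, take $u=\lambda(\cos\vartheta+Z\sin\vartheta)$ with $\vartheta\in[0,\pi]$. The mean of $w$ increases strictly from $0$ to $1$ with $\lambda$. So it takes the prescribed value $\wg$ at a unique $\lambda(\vartheta)>0$, which is continuous in $\vartheta$. Along this curve the mean of $v$ goes from $\sqrt{\wg(1-\wg)}$ to its negative. It thus equals $\vg$ at some $\vartheta\in(0,\pi)$, and there $u$ has the form $(Z-m)/r$.

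3. Let $(m,s)$ be any solution. By Lemma~\ref{lShift} and~\eqref{eqvSmall}, $\mu^2\le C\kappa\theta(\ep+|\delta|)$, and then
\[
w_0(s)=\kappa-\kappa(1-\kappa)\delta',\qquad \delta'=\delta+O\bigl(\theta(\ep+|\delta|)\bigr).
\]
Define $\alpha'$ by $s_{\alpha'}=s$, that is, $2\alpha'=(1-w_0)/w_0$. Then
\[
\frac{\alpha'}{\alpha}=\frac{1+\kappa\delta'}{1-(1-\kappa)\delta'}=1+\delta'(1+O(\theta)).
\]
By Lemma~\ref{lClean}, $\ln(b/n)$ is a Lipschitz function of $\ln\alpha$. Integrating~\eqref{eqClean} therefore gives
\[
s/s_\alpha-1=\frac{1-\kappa}{A}\,\delta'(1+O(\theta)).
\]
This is $O(\theta)$ and yields the second formula in~\eqref{eqLin}. The first follows from $\ep'\vo=rmw_0(1+O(\mu^2))$. Finally, $m^2=(1+s)\mu^2=O(\theta^2)$, because $1+s\le Cn$.

4. For the last assertion, the case $n\le2$ is trivial. For $n\ge2$, \eqref{eqJensen} and~\eqref{eqLambda} give
\[
\ep\wo^2/2\le\E\varphi\le\Lambda(\kappa)-\kappa+\kappa^2\le C\kappa^2.\qedhere
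\]
\end{proof}

\subsection{The third equation}

\begin{lemma}\label{lThird}
Let the hypotheses of Lemma~\ref{lLin} and equations~\eqref{eqE12}, \eqref{eqE3} hold. As $\ep\to0$ and $n\to\infty$, uniformly in the other quantities,
\begin{equation}\label{eqThird}
n^2\ho-3\xi+\frac32=\frac{3+o(1)}{\ep n}+O\bigl(\ep(1+\xi)^2\bigr).
\end{equation}
If, in addition, these are equilibria and $n^2\ho\to\infty$, then $\ep n^3\ho\to3$.
\end{lemma}

\begin{proof}
Lemma~\ref{lLin} gives $s\sim n$, $m\to0$ and $m^2\le C\ep^2\xi$. On the whole real line,
\[
w=u^2-u^4+O(u^6),\qquad \varphi=\tfrac12u^4-\tfrac23u^6+O(u^8).
\]
With $M_k=\E(Z-m)^k$, it follows that
\[
\hg-\frac32\wg^2=\frac{M_4-3M_2^2}{2s^2}+\frac{3M_2M_4-\frac23M_6}{s^3}+O(s^{-4})
=-\frac{m^4}{s^2}-(1+o(1))\kappa^3 .
\]
By~\eqref{eqE12},
\[
(1-\ep)\wg^2=\kappa^2\bigl[1+\ep-2\ep\xi+O(\ep^2(1+\xi)^2)\bigr].
\]
Insert these formulas and~\eqref{eqLambda} into $\ep\ho=\Lambda-\kappa-(1-\ep)\hg$, and divide by $\ep\kappa^2$. This gives~\eqref{eqThird}. The last claim follows because $\xi^2\le2n^2\ho$ by~\eqref{eqJensen}.
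\end{proof}

\begin{lemma}\label{lMoment}
Let $\vo^2<\wo(1-\wo)$ and $\elo>-\ln(1-\wo)$. For any $m$ and $s$, there is a finitely supported $Q$ under which $v,w,\ell$ have the means $\vo,\wo,\elo$.
\end{lemma}

\begin{proof}
It suffices to construct the law of $u$. Any pair $(v_1,w_1)$ in the open disc $v_1^2<w_1(1-w_1)$ is the mean of $(v,w)$ for a law on the two points $\pm\sqrt{w_1/(1-w_1)}$. For this law $\ell=-\ln(1-w_1)$.

Put mass $p$ at a point $U\ge0$, and mass $1-p$ on the two-point law with
\[
(v_1,w_1)=\frac{(\vo,\wo)-p\,(v(U),w(U))}{1-p}.
\]
For small $p$, this pair lies in the disc for all $U$, and the mean of $\ell$ at $U=0$ is below $\elo$. That mean is continuous in $U$ and tends to infinity with $U$, so it equals $\elo$ for some $U$.
\end{proof}

\section{Proof of Theorem~\ref{thBif}}\label{apBif}

1. \emph{Reduction to one equation.} Let $s\ge s_-:=s_a/2$ and $f(m,s)=r\,\E v$, so that $\partial_mf=-\E v'(u)$. Integration by parts gives $\E v'(Z/r)=sw_0(s)$, which is positive and increasing in $s$. The functions $v'$ and $v''$ are bounded. Hence there is $c>0$ such that, for small $\ep$,
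\[
\E v'\ge c\qquad\text{whenever } |m|\le cr,\ s\ge s_- .
\]
Since $|f(0,s)|\le\ep r/2$, the function $f(\cdot,s)$ has exactly one root $m(s)$ in this interval. It is smooth in $s$, and $|m(s)|\le|f(0,s)|/c\le C\ep r$.

Along this curve define
\[
\kappa(s)=\E w,\qquad G(s)=\E\ell-\Lambda(\kappa(s)).
\]
We have $\kappa(s)=w_0(s)+O(\ep)$, so the corresponding $\alpha(s)$ is bounded away from zero. Zeros of $G$ are equilibria. Conversely, by Lemma~\ref{lLin}, every equilibrium with $\alpha\ge a$ has $s\ge s_-$ and $m=O(\sqrt\ep)$, so it comes from a zero of $G$.

Along the curve, $s\,du/ds=-u/2-rm'$. We use the identities
\[
uv'=v(1-2w),\qquad w'=2v(1-w),\qquad \ell'=2v,\qquad uv=w .
\]
Differentiating $\E v=0$ gives $rm'=\E[vw]/\E v'$, and then
\begin{equation}\label{eqGprime}
sG'=-\kappa-\Lambda'(\kappa)\,s\kappa',\qquad
-s\kappa'=\kappa-\E w^2-\frac{2(\E[vw])^2}{\E v'} .
\end{equation}

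2. \emph{Monotonicity for large $s$.} We claim that there is $s_+$ such that, for all small $\ep$ and all $Q$,
\begin{equation}\label{eqMono}
s\ge s_+\ \text{ and }\ G(s)\le\kappa(s)^2\quad\Longrightarrow\quad (s^2G)'>0 .
\end{equation}
In this step $o(1)$ refers to $\ep\to0$, $s\to\infty$, uniformly in $Q$. Lemma~\ref{lLin} applies and gives $m\to0$ and $s\kappa\to1$. By~\eqref{eqGprime},
\[
sG'+2G=\bigl[(\Lambda'-1)\kappa-2(\Lambda-\kappa)\bigr]+\E\bigl[2h(w)-\Lambda'w^2\bigr]-\frac{2\Lambda'(\E[vw])^2}{\E v'} .
\]
The first bracket is $(2+o(1))\kappa^3$ by~\eqref{eqLambda}. In the second,
\[
2h(w)-\Lambda'w^2\ge\tfrac23w^3-(3+o(1))\kappa w^2 .
\]
The Gaussian mean of the right-hand side is $(10-9+o(1))\kappa^3$. Pointwise it is at least $\frac13w^3-C\kappa^3$, and we use this bound under $Q$.

For the last term, the Gaussian mean of $r^3vw$ tends to $\E Z^3=0$, and $(\E_Q[vw])^2\le\E_Qw^3$ because $v^2\le w$. So $(\E[vw])^2\le o(\kappa^3)+2\ep^2\E_Qw^3$. Altogether,
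\[
sG'+2G\ge(3-o(1))\kappa^3+(\ep/3-C\ep^2)\,\E_Qw^3>0,
\]
which proves~\eqref{eqMono}.

3. \emph{Item 1.} On $[s_-,s_+]$ we have $m(s)=O(\ep)$, and all integrands in~\eqref{eqGprime} are bounded and Lipschitz in $u$. Hence $G'=G_0'+O(\ep)>0$ there, by Lemma~\ref{lClean}. Together with~\eqref{eqMono}, this shows that $G'>0$ at every zero of $G$. So $G$ has at most one zero and is positive to its right.

At this zero, $\partial_m^2\cE=n\,\E v'/s>0$. The Schur complement of this entry is the Hessian of the energy with $m=m(s)$ substituted. In the variables $(\ln s,\alpha)$ it equals
\[
\begin{pmatrix}-ns\kappa'/2&-\kappa\\-\kappa&2\kappa^2\Lambda'\end{pmatrix}.
\]
Its last entry is positive and its determinant is $\kappa sG'>0$. Thus the full Hessian is positive definite.

4. \emph{Item 2.} Fix $\ep$ and $Q$, and let $s\to\infty$. Suppose first that $\E y^4<\infty$. Then $|m(s)|\le C\,\E|y|$, and passing to the limit in $f=0$ shows that $m(s)\to\E y$. Dominated convergence gives
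\[
s\kappa\to\Var y,\qquad s^2G=s^2\,\E\varphi-s^2(\Lambda-\kappa)\to k_4/2 .
\]
Assume that $k_4\le0$ and $G$ has a zero. Then $G>0$ for large $s$, so $k_4=0$ and $G=o(\kappa^2)$. By~\eqref{eqMono}, $s^2G$ is eventually positive and increasing, yet it tends to $0$. This is impossible.

If $0<k_4<\infty$, then $G>0$ for large $s$. The same holds if $\E y^4=\infty$. Indeed, suppose that $G\le0$ along a sequence $s\to\infty$. Lemma~\ref{lLin} then gives $|m|\le1$ and $\kappa\le C/s$. So $s^2\E\varphi\le s^2(\Lambda-\kappa)\le C$, and Fatou's lemma yields $\E y^4<\infty$.

On compact sets of $s$ we have
\begin{equation}\label{eqGG0}
G=G_0+O(\ep+\ep L(Q)).
\end{equation}
Thus $G(s_{2a})<0$ if $\ep_0$ is small and $\ep L(Q)\le\ep_0$. For $k_4>0$ there is therefore a zero $s>s_{2a}$. At this zero $\kappa\le w_0(s_{2a})+O(\ep)$, so $\alpha\ge a$.

5. \emph{Item 3.} The assumptions imply that $P$ has density at most $1$ and that $\E\ln(1+y^2)\le\ln2+1<1.7$. Suppose that there is a sequence of such distributions with equilibria for which $\alpha\to0$. Then
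\[
2\alpha\sim1-\kappa=\E[1-w]\le\pi r,
\]
so $s\ge c\alpha^2$. Since $1+u^2\le(1+y^2)(1+(1+m^2)/s)$, the third equation in~\eqref{eqEq} gives
\[
\ln\bigl(1+(1+m^2)/s\bigr)\ge(1+o(1))/\alpha .
\]
Hence both $\ln(m^2/s)$ and $\ln m^2$ are at least $(1+o(1))/\alpha$. By Markov's inequality,
\[
\E[1-w]\le\frac{4s}{m^2}+P\bigl(|y|\ge|m|/2\bigr)\le\frac{4s}{m^2}+\frac{1.7}{\ln(1+m^2/4)}\le(1.7+o(1))\alpha .
\]
This contradicts $\E[1-w]\sim2\alpha$.

6. \emph{Item 4.} The equilibrium exists for small $\ep$ by item~2. Since $G_0<0$, \eqref{eqGG0} forces $s\to\infty$. Lemma~\ref{lLin} gives $s\sim n$ and $m\to0$. If $\E_Qy^4<\infty$, then $\xi\to\E_Qy^2$ and $n^2\ho\to\frac12\E_Qy^4$. So~\eqref{eqThird} yields $3/(\ep n)\to\Cgo/2$.

Otherwise put $S(t)=t^2\,\E_Q\varphi(y/\sqrt t)$. This function is positive, continuous, nondecreasing by~\eqref{eqScale}, and unbounded by monotone convergence. So~\eqref{eqHeavy} has a unique root. We have $s^2\ho\sim S(s)$: apply~\eqref{eqScale} on $|y|\ge1$, and note that the set $|y|<1$ contributes $O(1)$ to both sides. Lemma~\ref{lThird} now gives $\ep sS(s)\to3$. As $S$ is nondecreasing, $s\sim t_\ep$. \qed

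\section{Proof of Theorem~\ref{thExp}}\label{apExp}

Put $\eta=e^{-b_0(\alpha)/(2\ep)}$. In the given range, $n\ep\to0$ and $s_\alpha\asymp n\asymp\alpha$.

1. \emph{The logarithmic moment.} Lemma~\ref{lLin} gives $|\ln(s/s_\alpha)|\le Cn\ep$ and
\begin{equation}\label{eqm2}
m^2/s\le C\ep^2\vo^2\le C\ep^2(1-\wo).
\end{equation}
The functions $\ell$, $w$ and $w(1-w)$ are even in $u$ and have bounded second derivatives. So their Gaussian means change by $O(m^2/s)$ when $m$ is replaced by $0$. Also, $s\ell_0'=-w_0=O(\kappa)$ between $s$ and $s_\alpha$. Thus $\elg=\ell_0(s_\alpha)+O(\ep)$, and
\begin{equation}\label{eqRequired}
\bigl(\Lambda-(1-\ep)\elg\bigr)/\ep=b_0/\ep+O(1).
\end{equation}
By~\eqref{eqE3}, the left-hand side is $\elo$.

2. \emph{The outliers are remote.} Under $Q$ we have $u=u_0+\rho X$ with $\rho\ge0$. Put $R=|u_0|+\rho$. Since $1+u^2\le(1+R^2)(1+X^2)$, we have $\elo\le\ln(1+R^2)+M$. Hence $1/(1+R)\le C\eta$.

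Let $R\ge1$. On $|u|\le R/2$, the density of $u$ is at most $M/(\rho+|u-u_0|)\le2M/R$. If $\rho=0$, this interval has no mass. Splitting the integrals at $|u|=R/2$ gives the first inequality in each of
\begin{equation}\label{eqRemote}
1-\wo\le\frac{C}{1+R}\le C\eta,\qquad |\vo|\le\frac{C\ln(2+R)}{1+R}\le C\Bigl(1+\frac{b_0}{\ep}\Bigr)\eta .
\end{equation}
For $R<1$ these first inequalities are trivial. By~\eqref{eqLin} and $b_0\le\Lambda\le1/\alpha$,
\[
|m|\le C\sqrt n\,(\ep+b_0)\,\eta\le C\eta .
\]

3. \emph{The variance.} Define $\alpha'$ by $s_{\alpha'}=s$ and put $\kappa_1=w_0(s)=1/(2\alpha'+1)$. Then $\alpha'\sim\alpha\sim\tilde\alpha$, $\widetilde V=s_{\alpha'}/s_{\tilde\alpha}$ and $\widehat V=s_{\alpha'}/s_{\hat\alpha}$. Since $(\kappa-\ep)/(1-\ep)=1/(2\tilde\alpha+1)$, equations~\eqref{eqE12} and~\eqref{eqm2} give
\[
\frac1{2\alpha'+1}-\frac1{2\tilde\alpha+1}=\ep(1-\wo)(1+O(\ep)).
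\]
With~\eqref{eqClean}, this yields
\begin{equation}\label{eqVtilde}
1-\widetilde V\asymp n\ep(1-\wo),
\end{equation}
and~\eqref{eqRemote} gives the bound for $\widetilde V$.

Next, $\E_Q[w(1-w)]\le1-\wo\le C\eta$. By~\eqref{eqClean} and~\eqref{eqm2},
\[
\E[1-w]=(1-\ep)(1-\kappa_1)+O(\ep\eta),\qquad \E[w(1-w)]=(1-\ep)A(\alpha')\kappa_1+O(\ep\eta).
\]
The factor $1-\ep$ cancels in the ratio, which equals $b(\alpha')(1+O(n\ep\eta))$. By Lemma~\ref{lClean}, $\hat\alpha$ exists, is unique, and satisfies $\ln(\hat\alpha/\alpha')=O(n\ep\eta)$. Then~\eqref{eqClean} gives $\widehat V=1+O(n\ep\eta)$.

4. \emph{Optimality.} Fix $\alpha$. For $U\ge0$, let $\vo,\wo,\elo$ be the means for $u=U(1+Z)$. They are continuous in $U$, and $\elo=2\ln(1+U)+O(1)$. At $(0,s_\alpha)$, the map $(m,s)\mapsto(\vg,\wg)$ has a diagonal Jacobian with nonzero entries $-\kappa\sqrt{s_\alpha}$ and $w_0'(s_\alpha)$. So, for small $\ep$, \eqref{eqE12} has a solution that depends continuously on $U\in[0,\infty)$.

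Estimate~\eqref{eqRequired} used only Lemma~\ref{lLin}, and it holds uniformly in $U$. By the intermediate value theorem, \eqref{eqE3} holds for some $U$, and this $U$ is of order $1/\eta$. We obtain an equilibrium with Gaussian $Q$. Formulas~\eqref{eqI}, with $(m,s)$ replaced by $(-1,U^{-2})$, give $\vo\asymp1-\wo\asymp1/U$. Now~\eqref{eqLin} and~\eqref{eqVtilde} show that $|m|\asymp|\widetilde V-1|\asymp\ep\eta$. \qed

\section{Proof of Theorem~\ref{thBias}}\label{apBias}

For item~1, it suffices to consider sequences with $\theta\to0$ along which $\alpha$ converges in $[0,\infty]$.

1. \emph{Finite limit of $\alpha$.} Here $\omega\to1$. The upper bounds follow from~\eqref{eqLin}, since $|\vo|\le1/2$, $|\xi-1|\le\max(1,n-1)$ and $A<1$.

For the lower bounds, fix $(\vo,\wo)$ with $\vo^2<\wo(1-\wo)$. Solve~\eqref{eqE12} by Lemma~\ref{lLin} and define $\elo$ by~\eqref{eqE3}. If $\alpha\to\alpha_*>0$, then $\ep\elo\to b_0(\alpha_*)>0$. If $\alpha\to0$, then $s\asymp\alpha^2$, so
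\[
\elg\le\ln\bigl(1+(1+m^2)/s\bigr)=O(\ln(1/\alpha)),
\]
whereas $\Lambda\sim1/\alpha$. In both cases $\elo\to\infty$. By Lemma~\ref{lMoment}, the solution is eventually an equilibrium for some $Q$, and its errors are given by~\eqref{eqLin}. Taking $(\vo,\wo)$ arbitrarily close to $(\frac12,\frac12)$, $(0,0)$ and $(0,1)$ proves the lower bounds.

2. \emph{The case $\alpha\to\infty$: upper bounds.} Put
\[
J(x)=n^2h(x/n)-3x+\tfrac32,\qquad T=\frac3{\ep n},\qquad \xi_+=n\omega .
\]
The function $J$ is convex on $[0,n)$, and $J(\xi_+)=T$. It is at least $\frac12(x-3)^2-3$ and converges to this polynomial for each fixed $x$. Hence, for large $n$,
\begin{equation}\label{eqJ}
J(3)\le-2,\qquad \xi_+>5,\qquad (1+x)^2\le C(J(x)+4).
\end{equation}
At any equilibrium, \eqref{eqJensen}, \eqref{eqThird} and~\eqref{eqJ} give
\[
J(\xi)\le(1+o(1))T+C\ep(J(\xi)+4),
\]
so $J(\xi)\le T+o(T+2)$. On the other hand, if $\xi>\xi_+$, convexity and $J(3)\le-2$ give
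\[
J(\xi)\ge T+(T+2)(\xi-\xi_+)/\xi_+ .
\]
Therefore $\wo\le(1+o(1))\omega$, uniformly over the equilibria. It follows that
\[
\vo^2\le(1+o(1))\max_{t\le\omega}t(1-t),\qquad |\xi-1|\le(1+o(1))(n\omega-1),
\]
and~\eqref{eqLin} gives the upper bounds.

3. \emph{The case $\alpha\to\infty$: lower bounds.} Fix $\gamma\in(0,1/3)$. Take $\wo=(1-\gamma)\omega$ for $B_V$, and $\wo=(1-\gamma)\min(\omega,\frac12)$ for $B_m$. In both cases put $\vo=(1-\gamma)\sqrt{\wo(1-\wo)}$. Then $3\le\xi\le(1-\gamma)\xi_+$, and convexity gives
\[
J(\xi)\le T-\gamma(T+2).
\]
By~\eqref{eqJ}, $(1+\xi)^2\le C(T+4)\le C/\ep$, so Lemma~\ref{lLin} provides a solution of~\eqref{eqE12}. Define $\elo$ by~\eqref{eqE3}. By Lemma~\ref{lThird}, eventually
\[
n^2\ho-3\xi+\tfrac32=T+o(T+2)>J(\xi).
\]
This means $\ho>h(\wo)$, that is, $\elo>-\ln(1-\wo)$. By Lemma~\ref{lMoment}, the solution is an equilibrium for some $Q$. Apply~\eqref{eqLin} and let $\gamma\to0$. Item~1 is proved.

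4. \emph{Item 2.} Here we normalize the output instead of the ground truth. Take $m=0$, $s=1$ and $\mg=1/\alpha$, and define $\vo,\wo,\elo$ by~\eqref{eqE12} and~\eqref{eqE3}. As $\Vg\to0$, they converge to the values given by
\begin{gather*}
\ep\vo=-\frac{(1-\ep)\alpha}{1+\alpha^2},\qquad
\ep(1-\wo)=\frac{2\alpha}{2\alpha+1}-\frac{(1-\ep)\alpha^2}{1+\alpha^2},\\
\ep\elo=\Lambda-(1-\ep)\ln(1+\alpha^{-2}).
\end{gather*}
Let $t=\alpha/\ep\le1/4$. For small $\ep$, these limits satisfy $|\vo|\le t$, $t\le1-\wo\le2t$ and $\elo\ge1/(2\alpha\ep)>\ln(1/t)$. So both strict inequalities of Lemma~\ref{lMoment} hold in the limit, and hence for all small $\Vg>0$. Thus the same output, with $\mpr\ne\mg$, is an equilibrium for arbitrarily small $\Vg$. This gives $B_m=B_V=\infty$. \qed

\section{Proof of Theorem~\ref{thRates}}\label{apRates}

1. \emph{Upper bounds.} Take a sequence of equilibria with $\alpha\ge a$ and $\ep\to0$. Passing to a subsequence, we may assume that $\xi$ is bounded or tends to infinity. In the first case both errors are $O(\ep)$ by~\eqref{eqLin}, because $n|\vo|/\sqrt{s_\alpha}\le C\sqrt\xi$.

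In the second case $n\to\infty$ and $n^2\ho\to\infty$. Lemma~\ref{lThird} and~\eqref{eqJensen} give
\[
n\le(1+o(1))\Bigl(\frac{3}{\ep h(\wo)}\Bigr)^{1/3},
\]
while~\eqref{eqLin} becomes
\begin{equation}\label{eqLarge}
m=(1+o(1))\,\ep\sqrt n\,\vo,\qquad \Vp-1=(1+o(1))\,\ep n\wo .
\end{equation}
Since $\vo^2\le\wo(1-\wo)$, we obtain $|m|\le(C_m+o(1))\ep^{5/6}$ and $|\Vp-1|\le(C_V+o(1))\ep^{2/3}$.

2. \emph{Attainment.} Fix $t\in(0,1)$ and put
\[
s_*=\Bigl(\frac{3}{\ep h(t)}\Bigr)^{1/3},\qquad R=\sqrt{\frac{s_*t}{1-t}},\qquad Q=\cN(R,1).
\]
Then $R$ is a constant multiple of $\ep^{-1/6}$, and $\ep L(Q)\to0$. The distribution $P$ is that of $Z$ plus $R$ times an independent Bernoulli variable, so
\[
k_4=R^4\ep(1-\ep)(1-6\ep+6\ep^2)>0
\]
for small $\ep$. By items 1--3 of Theorem~\ref{thBif}, there is exactly one equilibrium. By~\eqref{eqGG0} and Lemma~\ref{lLin}, it satisfies $s\sim n\to\infty$ and $m\to0$. Hence $\xi\ge c\min(s,R^2)\to\infty$, and Lemma~\ref{lThird} gives $\ep s^3\ho\to3$.

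Applying~\eqref{eqScale} with $\lambda=1+(Z-m)/R$ shows that $\ho\sim\varphi(R/\sqrt s)$. The function $s^2\varphi(R/\sqrt s)$ is nondecreasing in $s$, and $\ep s_*^3\varphi(R/\sqrt{s_*})=3$. Therefore $s\sim s_*$.

Under $Q$, the residual $u$ now converges in probability to $\sqrt{t/(1-t)}$. So $\wo\to t$ and $\vo\to\sqrt{t(1-t)}$, and~\eqref{eqLarge} gives
\[
m\sim\sqrt{t(1-t)}\Bigl(\frac3{h(t)}\Bigr)^{1/6}\ep^{5/6},\qquad
\Vp-1\sim t\Bigl(\frac3{h(t)}\Bigr)^{1/3}\ep^{2/3}.
\]
Both coefficients tend to zero at the endpoints of $(0,1)$, so their maxima are attained. Choosing $t$ to be the respective maximizer completes the proof. \qed

\end{document}
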